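# Price Collapse and Market Capacity for Generative AI

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is sold at one price for many tasks, and a user can make up for a weaker model by prompting it again. We ask how many firms can earn revenue in such a market when none can commit to its price. The answer is controlled by one number, the largest factor $K$ by which the relative performance of two models varies across tasks. We prove that the market supports at most $\frac12\sqrt K\ln K+O(\sqrt K)$ firms. With more firms, every Nash equilibrium, pure or mixed, gives zero revenue to all of them. The bound is tight up to the $O(\sqrt K)$ term, and in the extremal markets every firm charges the monopoly price. When revenue counts every retry, the capacity falls to $\Theta(\ln K)$. For two firms and two tasks, revenue requires $K$ to be at least the square of the golden ratio, and this constant is exact. Finally, the collapse is stable under small serving costs and small niche tasks.

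## 1 Introduction

Mahmood (2024) models generative AI as a product that users prompt until they are satisfied. Each task then goes to the model with the lowest price-performance ratio. In that paper two firms set prices once, one after the other. The later firm always earns revenue. For two tasks and exponential demand, the earlier firm earns nothing if the relative performance of the models is too similar on the two tasks.

The question behind this result is how different generative models must be for anyone to make money from them. Actual markets have many providers and many tasks, and a posted price can be changed at any time. We therefore study Nash equilibria, in which no firm wishes to revise its price. Revenue is discontinuous in prices, so equilibria may be mixed and asymmetric, and first-order conditions do not describe them.

We bound all of these equilibria at once. Our main findings are:

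1. **The market has a finite capacity, beyond which nobody earns revenue.** If relative performance varies by at most a factor $K$ across tasks, the largest number of firms that can earn revenue is $\frac12\sqrt K\ln K+O(\sqrt K)$. The bound does not depend on the number of tasks, the size of demand, or how much better the best model is overall.

2. **Billing for retries makes the capacity logarithmic.** A firm then earns more per user on the tasks it does badly, which rewards undercutting. Supporting $n$ firms requires differentiation exponential in $n$. For pure prices the threshold is exactly $e^n$.

3. **Above capacity, revenue is tied to cost and not to user value.** If serving costs or niche tasks change payoffs by at most $\varepsilon$, equilibrium revenue is $O(\varepsilon)$.

## 2 Related literature

**Pricing AI products.** The closest work is Mahmood (2024), whose model of user choice we adopt. Bergemann et al. (2025) design token menus, and Wei et al. (2026) study platforms that choose among generative models. Huang et al. (2026) obtain a unique price equilibrium among many developers under logit demand, with prices that are markups on serving cost. Our upper bounds place no parametric form on the differences between models.

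**The Bertrand paradox.** With identical products and bounded monopoly revenue, mixed equilibria yield zero profit (Harrington, 1989). Boundedness is needed (Baye and Morgan, 1999). The conclusion extends to correlated equilibria (Jann and Schottmüller, 2015) and segmented markets (Xu et al., 2026). These results concern $K=1$. Our elementary bound $n\le K$ adapts the familiar argument of undercutting the highest price. Our main bound needs a different argument.

**Differentiated oligopoly.** In the additive models of Salop (1979) and Perloff and Salop (1985), markups stay positive for every finite number of firms. Sattinger (1984) studies choice by value-to-price ratios, with independently drawn values and pure prices. Shaked and Sutton (1983) bound the number of profitable firms under vertical differentiation, but there the best firms keep their profits when others enter. Armstrong and Zhou (2022) use global undercutting constraints to bound distributions of relative values, an idea we also use. Our two-task equilibrium is a multiplicative analogue of those of Shilony (1977). We know of no earlier tight bound on the number of profitable firms in terms of the spread of relative performance.

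## 3 Main model

We first describe the market and then define differentiation and equilibrium.

### 3.1 Problem setup

**Tasks and models.** There are $n\ge2$ firms and $T$ tasks. Model $i$ succeeds on a prompt for task $t$ with probability $V_{it}\in(0,1)$, and costs $p_i\ge0$ per prompt. Solving an instance costs $p_i/V_{it}$ in expectation. We call this the *effective price*. The lowest effective price wins the task, and ties follow a fixed priority order of the firms.

**Revenue.** If firm $i$ wins task $t$ at price $p$, it receives $\rho_{it}(p)$. We consider two rules.

- *Per-user revenue:* $\rho_{it}(p)=a_t\,pD(p)$, where $a_t>0$ and $\sum_ta_t=1$. This is the revenue function of Mahmood (2024) with a common demand shape. It includes that paper's exponential demand $a_te^{-bp}$.
- *Billed retries:* $\rho_{it}(p)=xD_t(x)$, where $x=p/V_{it}$. Every prompt is counted, and each task has its own demand curve.

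**Assumption 1.** *Each demand function $D:[0,\infty)\to[0,\infty)$ is non-increasing, and $xD(x)$ is bounded.*

This assumption is in force throughout.

### 3.2 Modeling differentiation and equilibrium

The *differentiation* of the market is
$$K:=\max_{i,j,s,t}\frac{V_{is}/V_{js}}{V_{it}/V_{jt}}.$$
Thus $\ln K$ is the diameter of the set of models in Hilbert's projective metric. For two firms, $K$ is the largest of Mahmood's competitive ratios divided by the smallest. Improving a model by the same factor on every task leaves $K$ unchanged.

Firms draw independent random prices $P_1,\dots,P_n$. Let $w_{it}(p)$ be the probability that firm $i$ wins task $t$ when it charges $p$, and put
$$R_i(p):=\sum_t\rho_{it}(p)w_{it}(p),\qquad \pi_i:=\sup_pR_i(p).$$
For $\lambda\ge1$, the prices form a *$\lambda$-equilibrium* if $R_i(P_i)\ge\pi_i/\lambda$ almost surely for every $i$. Nash equilibrium is the case $\lambda=1$.

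An equilibrium is *profitable* if some firm has positive expected revenue. Zero prices always form an equilibrium, so the question is whether a profitable one exists.

## 4 The capacity of a generative AI market

This section uses per-user revenue. All proofs are in Appendix A.

### 4.1 Pricing above capacity

**Theorem 1.** *If a profitable $\lambda$-equilibrium exists, then*
$$n\le\lambda\, C(K),\qquad C(K):=\min\Big\{K,\ \sqrt K\big(\tfrac12\ln K+8\big)\Big\}.$$
*In particular, if $n>C(K)$, every firm earns zero in every Nash equilibrium.*

For example, suppose that every model succeeds at least half of the time on every task. Then $K<4$, and four firms eliminate all revenue. At a success rate of 71%, two firms do.

The reason for the rate is easiest to see with pure prices. Of any two firms, one can undercut the other on every task by dividing its price by $\sqrt K$. This deviation pays unless only $O(\sqrt K)$ firms have market shares of any given order. Dividing a price by $K$ captures the whole market, so every share is at least $1/K$. There are $\frac12\ln K$ orders between $1/K$ and $1/\sqrt K$.

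With mixed prices, a firm may win only on rare events, and shares have no such lower bound. The proof restores one by conditioning on an event on which all prices are high.

### 4.2 Pricing below capacity

**Theorem 2.** *Suppose $pD(p)$ attains a positive maximum at $p^*$, and let $\theta:=D(p^*)/D(0)$. If $M:=\theta\sqrt K\ge9$, there is a market with demand shape $D$, differentiation $K$ and at least $M(\ln M-2)$ firms in which charging $p^*$ is a Nash equilibrium. Every firm earns positive revenue in it.*

Exponential demand has $\theta=1/e$, so Theorem 1 has the right order for it. The demand $D(p)=\mathbf 1\{p\le1\}$ has $\theta=1$, which gives the sharp constant.

**Corollary 1.** *Let $N(K)$ be the largest number of firms in a market with differentiation at most $K$ and a profitable Nash equilibrium. For $K\ge81$,*
$$\sqrt K\big(\tfrac12\ln K-2\big)\le N(K)\le\sqrt K\big(\tfrac12\ln K+8\big).$$

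Equivalently, the least differentiation that can support $n$ firms is $(1+o(1))\,n^2/\ln^2n$. The extremal market is a ladder of specialists in which stronger models serve larger tasks.

The bound also limits entry. If models are costly to develop and firms anticipate equilibrium pricing, no more than $C(K)$ of them can recover that cost, however large demand is.

## 5 Structural analysis

We now sharpen the bound in the smallest market, count retries, and add costs.

### 5.1 Two firms and two tasks

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 3.** *Under per-user revenue with $n=T=2$, a profitable Nash equilibrium requires $K\ge\varphi^2\approx2.618$. Some such market with $K=\varphi^2$ has one.*

With equal task weights, the first mover of Mahmood (2024) earns revenue once $K>2$. So for $2<K<\varphi^2$, both firms earn revenue when the first can commit to its price, and neither does otherwise.

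### 5.2 Pricing when retries are billed

**Theorem 4.** *Under billed retries:*

1. *A profitable $\lambda$-equilibrium requires $n\le\lambda(3\ln K+4)$.*
2. *A profitable pure Nash equilibrium requires $n\le\ln K$.*
3. *If $2\le n<\ln K$, some market with $n$ firms and differentiation at most $K$ has a pure Nash equilibrium in which the firms collect the users' entire value.*

A firm that just undercuts a rival on a task now collects that rival's full revenue from it. The lower price per prompt is offset by the larger number of prompts. Poor performance on a rival's tasks is therefore a much weaker deterrent than in Section 4.

### 5.3 Serving costs and niche tasks

Under per-user revenue, let $C=C(K)$ and $\Gamma=\max_{i,j,t}V_{jt}/V_{it}$. Under billed retries, let $C=3\ln K+4$ and $\Gamma=K$.

**Theorem 5.** *Let $n>C$. Suppose each firm's true payoff is within $\varepsilon$ of its revenue at every price vector. Then in every Nash equilibrium for the true payoffs, each firm's expected revenue is at most*
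$$2\varepsilon\Big(1+\frac{\Gamma n}{n-C}\Big).$$

Under per-user revenue, unit serving costs of at most $c$ give $\varepsilon=cD(0)$, whatever users are willing to pay. We may also set aside tasks whose monopoly revenues total at most $\varepsilon$, and compute $K$ on the rest. A large advantage on a small niche therefore does not prevent the collapse.

## 6 Conclusion

When users can retry, an overall lead in performance does not protect a firm from a cheaper rival. Revenue depends on differences in what the models are good at, and a bounded amount of such difference supports only finitely many firms. We have determined this number asymptotically under per-user revenue, and up to a constant factor under billed retries.

**Limitations.** The results concern one-shot equilibria and do not exclude collusion in repeated play. Below capacity, we show that profitable equilibria exist in some markets, not in all. Two constants remain open. The duopoly threshold with more than two tasks lies in $[2,\varphi^2]$, and the leading constant for mixed prices under billed retries lies in $[1,3]$. Theorem 1 needs a common demand shape (Appendix B), while Theorem 4 does not.

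**Societal impact.** Collapse gives users cheap access, but leaves no revenue to pay for training. Since making a model worse on selected tasks can raise $K$, firms may have a reason to keep capabilities uneven.

## A Proofs

### Preliminaries

Let
$$\bar w_{it}(p):=\prod_{j\ne i}\Pr\{P_j/V_{jt}\ge p/V_{it}\}\ \ge\ w_{it}(p)$$
be the probability that firm $i$ is weakly cheapest on task $t$. For $0<p'<p$ we have $w_{it}(p')\ge\bar w_{it}(p)$ and $\rho_{it}(p')\ge(p'/p)\rho_{it}(p)$. Letting $p'\uparrow p$ shows that, for any independent prices,
$$\sum_t\rho_{it}(p)\bar w_{it}(p)\le\pi_i.\tag{1}$$

Now fix a profitable $\lambda$-equilibrium. Call $p$ *active* for firm $i$ if $R_i(p)\ge\pi_i/\lambda$ and $\Pr\{P_i\ge p\}>0$. The price $P_i$ is almost surely active. The supremum $h_i$ of the active prices is the essential supremum of $P_i$.

**Lemma 1.** *Every firm has $\pi_i>0$ and $0<h_i<\infty$. For active $p$ and $y\ge1$,*
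$$\sum_t\rho_{it}(p)\,\bar w_{it}(p/y)\le\lambda y\sum_t\rho_{it}(p)\,w_{it}(p).\tag{2}$$
*Under per-user revenue this reads*
$$\sum_ta_t\bar w_{it}(p/y)\le\lambda y\sum_ta_tw_{it}(p).\tag{3}$$

*Proof.* Some firm $j$ has $\pi_j>0$. Then $P_j>0$ almost surely, since $R_j(0)=0$. At some positive price, firm $j$ wins a task with positive demand with positive probability. So every other firm also charges a positive price with positive probability. Any firm can therefore earn revenue on that task with a small enough price, and all $\pi_i$ are positive. In particular, active prices are positive.

As $p\to\infty$ we have $w_{it}(p)\to0$ while $\rho_{it}$ stays bounded. Hence $h_i<\infty$.

For (2), apply (1) at $p/y$, and use $\rho_{it}(p/y)\ge\rho_{it}(p)/y$ and $\pi_i\le\lambda R_i(p)$. ∎

**Lemma 2.** *There are units $\nu_i>0$ for which $Z_i:=P_i/\nu_i$ and $c_{it}:=\nu_i/V_{it}$ satisfy the following.*

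- *(a) $1/K\le c_{it}/c_{jt}\le K$ for all $i,j,t$.*
- *(b) In these units, every active price is at most $2K$.*
- *(c) Each $g_j:=\Pr\{Z_j\ge1/K\}$ is positive, and*
$$m:=\sum_j\frac{\Pr\{Z_j\ge1\}}{g_j}\ \ge\ n-1-\ln(\lambda K).$$

*Proof.* Take an active price $p_0\ge h_1/2$ of firm 1. By (2) with $y=K$, some task $\tau$ satisfies
$$\bar w_{1\tau}(p_0)>0,\qquad \bar w_{1\tau}(p_0/K)\le\lambda K\,\bar w_{1\tau}(p_0).$$
Put $\nu_i=p_0V_{i\tau}/V_{1\tau}$. Then (a) follows from the definition of $K$.

Firm 1's active prices are at most $2$ in these units. An active price of another firm sometimes wins against firm 1, so (a) gives (b).

The choice of $\tau$ says that
$$0<\prod_{j\ne1}g_j\le\lambda K\prod_{j\ne1}\Pr\{Z_j\ge1\}.$$
Also $g_1\ge\Pr\{P_1\ge p_0\}>0$. Applying $x\ge1+\ln x$ to the ratios with $j\ne1$ gives (c). ∎

When using Lemma 2 we write prices as $z=p/\nu_i$, so the effective price is $zc_{it}$. Let $\widetilde\Pr$ denote probability conditional on $Z_j\ge1/K$ for all $j$. The prices remain independent under $\widetilde\Pr$. Put $\gamma_i=\prod_{j\ne i}g_j$.

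By (a), a price $z\ge1$ wins nothing if some rival has $Z_j<1/K$. Hence
$$\widetilde\Pr\{i\text{ wins }t\text{ at price }z\}=w_{it}(z)/\gamma_i\qquad(z\ge1).\tag{4}$$
For every $z>0$ we also have
$$\widetilde\Pr\{Z_jc_{jt}\ge zc_{it}\text{ for all }j\ne i\}\le\bar w_{it}(z)/\gamma_i.\tag{5}$$

An *offer* is a pair $o=(i,z)$ with $z\ge1$ active for $i$. Let $\mu$ be the measure on offers whose restriction to firm $i$ is given by the law of $Z_i$ under $\widetilde\Pr$. Its total mass is $m$, and each firm contributes at most $1$.

The last lemma is known. It expresses the fact that an interval of length $\ell$ has magnitude $1+\ell/2$ (Leinster and Willerton, 2013).

**Lemma 3.** *A measure $\eta$ of mass $q$ on $[0,\ell]$ satisfies $\iint e^{-|u-u'|}\,d\eta\,d\eta\ge2q^2/(\ell+2)$.*

*Proof.* The kernel is positive semidefinite, being the Fourier transform of the Cauchy density. Let $\zeta$ be Lebesgue measure on $[0,\ell]$ plus a unit atom at each endpoint. Then $\int e^{-|u-u'|}d\zeta(u')=2$ for all $u\in[0,\ell]$. Cauchy–Schwarz gives $(2q)^2\le2(\ell+2)\iint e^{-|u-u'|}d\eta\,d\eta$. ∎

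### Proof of Theorem 1

**The bound $n\le\lambda\sqrt K(\frac12\ln K+8)$.** Put
$$r=\lambda\sqrt K,\qquad \ell=\tfrac12\ln K,\qquad \Lambda=\ln(2\lambda K^3).$$
For an offer $o=(i,z)$, let
$$f(o)=\sum_ta_tw_{it}(z)/\gamma_i>0.$$
By (4), this is its expected market share under $\widetilde\Pr$. For $y\ge1$, let $B_y(o)$ be the set of offers $(j,z')$ with $j\ne i$ and $zc_{it}/y\le z'c_{jt}$ for every $t$.

*Step 1: a price cut collects the shares of the offers it undercuts.* By (4),
$$\int_{B_y(o)}f\,d\mu=\sum_ta_t\,\widetilde\Pr\{\text{the winner }j\text{ of }t\text{ has }(j,Z_j)\in B_y(o)\}.$$
On the event shown, $zc_{it}/y\le Z_kc_{kt}$ for every $k$. So (5) and (3) give
$$\int_{B_y(o)}f\,d\mu\le\lambda y\,f(o).\tag{6}$$

*Step 2: the offers outside $B_K(o)$ have mass at most $1+\Lambda$.* By Lemma 2(a), $\bar w_{it}(K^{-2})\ge\gamma_i$ for all $t$. Applying (3) with $y=zK^2\le2K^3$ gives $f(o)\ge e^{-\Lambda}$. Thus some task $s$ has
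$$\prod_{j\ne i}\widetilde\Pr\{Z_jc_{js}\ge zc_{is}\}\ge e^{-\Lambda}.$$
Since $1-x\le-\ln x$, it follows that
$$\sum_{j\ne i}\widetilde\Pr\{Z_jc_{js}<zc_{is}\}\le\Lambda.$$
Every rival offer with $z'c_{js}\ge zc_{is}$ lies in $B_K(o)$, because $c_{it}/c_{jt}\le Kc_{is}/c_{js}$ for all $t$. Firm $i$'s own offers have mass at most $1$.

*Step 3: most shares lie within a factor $\sqrt K$ of each other.* Let $k=r+1+\Lambda$, and suppose $m>k$. Choose $\xi>0$ with
$$\mu\{f>\xi\}\le k\le\mu\{f\ge\xi\}.$$
By Step 2, each $B_K(o)$ contains mass at least $r$ on which $f\ge\xi$. Then (6) gives $\lambda Kf(o)\ge r\xi$, that is, $f(o)\ge\xi/\sqrt K$. So on $S=\{f\le\xi\}$, the function $\ln f$ takes values in an interval of length $\ell$. Moreover $q:=\mu(S)\ge m-k$.

*Step 4: counting.* Take offers $o=(i,z)$ and $o'=(j,z')$ with $i\ne j$. The ratio $zc_{it}/(z'c_{jt})$ varies over $t$ by at most a factor $K$. So it is always at most $\sqrt K$ or always at least $1/\sqrt K$. That is, $o'\in B_{\sqrt K}(o)$ or $o\in B_{\sqrt K}(o')$.

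Take $y=\sqrt K$ in (6), divide by $f(o)$, and integrate over $o\in S$. Pairs in $S\times S$ belonging to a single firm have mass at most $q$. With Lemma 3 this gives
$$
\begin{aligned}
rq&\ge\int_S\int_{S\cap B_{\sqrt K}(o)}\frac{f(o')}{f(o)}\,d\mu(o')\,d\mu(o)\\
&\ge\frac12\Big(\iint_{S\times S}e^{-|\ln f(o)-\ln f(o')|}\,d\mu\,d\mu-q\Big)\ \ge\ \frac{q^2}{\ell+2}-\frac q2.
\end{aligned}
$$
Hence $m\le k+(r+\frac12)(\ell+2)$. This also holds trivially when $m\le k$. By Lemma 2(c),
$$n\le r\ell+3r+3+\ln2+2\ln\lambda+8.5\,\ell\ \le\ r\ell+3r+3.7+8.5\ln r.$$
The function $8.5\ln r-5r$ is maximized at $r=1.7$, where it is below $-3.9$. Therefore $n\le r(\ell+8)$.

**The bound $n\le\lambda K$.** For each firm choose active prices $p_i^k\to h_i$. If $P_i$ has an atom at $h_i$, take $p_i^k=h_i$. Otherwise $p_i^k<h_i$ automatically. Pass to a subsequence along which $w_{it}(p_i^k)\to\omega_{it}$, and let $T_i=\{t:\omega_{it}>0\}$. This set is nonempty, because $R_i(p_i^k)\ge\pi_i/\lambda$ and $\rho_{it}$ is bounded.

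We claim that the sets $T_i$ are disjoint. If $t\in T_i$, every rival $j$ has $h_j/V_{jt}\ge h_i/V_{it}$, and equality forces an atom of $P_j$ at $h_j$. So if $t\in T_i\cap T_j$, equality holds and both firms have atoms at their top prices. The firm with lower priority then never wins $t$ at its top price, a contradiction.

Some firm $i$ therefore has $\sum_{t\in T_i}a_t\le1/n$. Whenever $i$ wins some task at price $p$, it is weakly cheapest on every task at price $p/K$. Thus $\bar w_{it}(p/K)\ge\max_sw_{is}(p)$ for all $t$. In the limit, (3) gives
$$0<\max_s\omega_{is}\le\lambda K\sum_ta_t\omega_{it}\le\frac{\lambda K}n\max_s\omega_{is}.\qquad∎$$

### Proof of Theorem 2

Define
$$u_1=M/2,\qquad\alpha_j=\frac{u_j}{M-u_j},\qquad u_{j+1}=u_j-\alpha_j.$$
We have $\frac12\le u_{j+1}/u_j\le1-1/M$. Let $n$ be the last index with $u_n\ge1$.

Take $n$ firms and $n$ tasks, with weights proportional to $\alpha_j$. We omit the normalizing constant below. Let $V_{ii}$ be proportional to $\sqrt K\,u_i$, and $V_{it}$ to $u_i$ for $t\ne i$, with a common small factor.

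*The number of firms.* We have $\ln(u_j/u_{j+1})\le1/(M-1-u_j)$ and $u_j\ln(u_j/u_{j+1})\le u_j\alpha_j/u_{j+1}\le2\alpha_j$. Together these give
$$(M-1)\ln(u_j/u_{j+1})\le1+2\alpha_j.$$
Sum over $j\le n$, using $u_{n+1}<1$ and $\sum_j\alpha_j\le M/2$. Since $\ln(M/2)\le M/(2e)$,
$$n\ge(M-1)\ln(M/2)-M\ge M(\ln M-2).$$
In particular $n\ge2$, and the differentiation is exactly $K$.

*Equilibrium.* When all firms charge $p^*$, firm $i$ wins task $i$, because $\sqrt K\,u_i>M/2\ge u_j$. A deviation that wins no other task cannot improve on the monopoly price.

The price $p^*/y$ wins a task $j\ne i$ only if $u_j\le yu_i/\sqrt K$. This requires $1/y\le u_i/\sqrt K$. By telescoping, the tasks with $u_j\le u$ have total weight at most $u$. So such a deviation earns at most
$$\frac{p^*D(0)}y\Big(\alpha_i+\frac{yu_i}{\sqrt K}\Big)\le p^*D(0)\,\frac{u_i(\alpha_i+1)}{\sqrt K}=p^*D(0)\,\theta\alpha_i=\alpha_i\,p^*D(p^*).$$
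This is the firm's current revenue. ∎

### Proof of Corollary 1

Apply Theorem 1 with $\lambda=1$, and Theorem 2 with $D(p)=\mathbf 1\{p\le1\}$. ∎

### Proof of Theorem 3

**Necessity.** Call the firms A and B, with prices $p$ and $q$. Let $r=\sqrt K$, which exceeds $1$ by Theorem 1. Label the tasks and rescale B's price so that A is weakly cheaper on task 1 when $p\le rq$, and on task 2 when $p\le q/r$. Rescaling does not affect (3).

Use $\omega_{it}$ and $T_i$ from the proof of Theorem 1. At a positive price, A wins task 1 whenever it wins task 2, so $1\in T_A$. Likewise $2\in T_B$. Disjointness gives $T_A=\{1\}$ and $T_B=\{2\}$.

Let $\mathcal Q$ be the set of B's active prices with $w_{B1}(q)=0$. If A has an atom at $h_A$, these are the active prices that lose task 1 to $h_A$. Otherwise they are the active prices with $rq\ge h_A$. In both cases,
$$\Pr\{P_B\in\mathcal Q\}=\omega_{A1}>0,\qquad q_0:=\inf\mathcal Q\ge h_A/r.$$
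Symmetrically, the set $\mathcal P$ of A's active prices with $w_{A2}(p)=0$ is nonempty, and $p_0:=\inf\mathcal P\ge h_B/r$.

Fix $p\in\mathcal P$, and write $w=w_{A1}(p)>0$. Apply (3) to the cut from $p_A^k$ to $p$, and let $k\to\infty$. This gives
$$w\le(h_A/p)\,\omega_{A1}.$$
Next apply (3) to the cut from $p$ to $q_0/r\le h_B/r\le p$. Since $\bar w_{A2}(q_0/r)=\Pr\{P_B\ge q_0\}\ge\omega_{A1}$, we get
$$a_1w+a_2\omega_{A1}\le(rp/q_0)\,a_1w.$$
Combining the two inequalities gives $rp/q_0\ge1+a_2p/(a_1h_A)$.

Let $p\to p_0$ within $\mathcal P$, and put $x=a_2h_B/(a_1h_A)$. Together with the symmetric argument for B, we obtain
$$\frac{rp_0}{q_0}\ge1+\frac xr,\qquad\frac{rq_0}{p_0}\ge1+\frac1{xr}.$$
Multiplying and using $x+1/x\ge2$ gives $r\ge1+1/r$. Hence $r\ge\varphi$.

**Attainment.** Let $a_1=a_2=\frac12$ and $D(p)=\mathbf 1\{p\le1\}$. Let $V_{A1}=V_{B2}=\varphi V_{A2}=\varphi V_{B1}$, so that $K=\varphi^2$. Both firms use the continuous survival function
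$$G(p)=\begin{cases}1&p\le\varphi^{-2},\\ \varphi^{-2}/p&\varphi^{-2}\le p\le\varphi^{-1},\\ 1/p-1&\varphi^{-1}\le p\le1,\\ 0&p\ge1.\end{cases}$$
A price $p\le1$ earns $\frac p2\,[G(p/\varphi)+G(\varphi p)]$. This equals $1/(2\varphi)$ on $[\varphi^{-2},1]$. It equals $(p+\varphi^{-3})/2$ on $[\varphi^{-3},\varphi^{-2}]$, and $p$ below $\varphi^{-3}$. Both are at most $1/(2\varphi)$. Prices above $1$ earn nothing. ∎

### Proof of Theorem 4

Since $D_t$ is non-increasing, for $0<x_0\le x$ we have
$$xD_t(x)\le x_0D_t(x_0)+\int_{x_0}^xuD_t(u)\,\frac{du}u.\tag{7}$$

**Part 1.** Use the units of Lemma 2. Choose $i$ to minimize $\tilde\pi_i:=\pi_i/\gamma_i$, and let $X_t=\min_{j\ne i}Z_jc_{jt}$. By (1) and (5), for every $z>0$,
$$\sum_tzc_{it}D_t(zc_{it})\,\widetilde\Pr\{X_t\ge zc_{it}\}\le\tilde\pi_i.\tag{8}$$
Let $Y$ be the expected revenue under $\widetilde\Pr$ that the rivals of $i$ collect at their offers. By (4), an offer of firm $j$ earns at least $\tilde\pi_j/\lambda$ in expectation. Hence $Y\ge(m-1)\tilde\pi_i/\lambda$.

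When a rival's offer wins task $t$, it earns $X_tD_t(X_t)$. In that event Lemma 2 gives
$$c_{it}/K\le X_t\le Z_ic_{it}\le2Kc_{it}$$
almost surely. Apply (7) with $x_0=c_{it}/K$ and $x=X_t$, take expectations, and sum over $t$. This bounds $Y$ by the left side of (8) at $z=1/K$, plus its integral against $dz/z$ over $[1/K,2K]$. So $Y\le\tilde\pi_i(1+\ln(2K^2))$.

Comparing the two bounds on $Y$ and using Lemma 2(c),
$$n\le2+\ln(\lambda K)+\lambda\big(1+\ln(2K^2)\big)\le\lambda(3\ln K+4).$$

**Part 2.** By Lemma 1, all prices $p_i$ and revenues $\pi_i$ are positive. Scale demand so that $\sum_i\pi_i=1$. Define the *gap* of firm $i$ on a task as the logarithm of its effective price divided by the winning effective price.

Fix $d\ge0$. Add (1) at the price $p_ie^{-d}$ to the integral of (1) against $dp/p$ over $[p_ie^{-d},p_i]$. By (7), the current revenue from all tasks on which $i$ has gap at most $d$ is at most $(1+d)\pi_i$. Firm $i$'s own tasks account for $\pi_i$ of this.

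Let $d_{ij}$ be the largest gap of $i$ on a task won by $j$. Then $d_{ij}+d_{ji}\le\ln K$, and
$$\pi_id_{ij}\ge\sum_{k\ne i:\ d_{ik}\le d_{ij}}\pi_k.$$
Multiply by $\pi_j$ and sum over ordered pairs $i\ne j$. With $H=\sum_i\pi_i^2$,
$$\tfrac12(1-H)\ln K\ \ge\ \tfrac12\sum_i\big[(1-\pi_i)^2+H-\pi_i^2\big]=\tfrac12(n-2+nH).$$
Since $H\ge1/n$, this gives $\ln K\ge n$.

**Part 3.** Let $\beta=(\ln K)/n>1$. Choose an integer $L$ with $L(1-e^{-\beta/L})\ge1$. Index the firms by $\mathbb Z_n$ and the tasks by $(j,k)\in\mathbb Z_n\times\{1,\dots,L\}$. Give each task the demand $\mathbf 1\{x\le1\}/L$. Put $V_{i,(j,k)}=\frac12e^{-\Delta_i(j,k)}$, where
$$\Delta_i(j,k)=\beta\max\{0,\ ((j-i)\bmod n)-1+k/L\}.$$
For $a=(i'-i)\bmod n$, the difference $\Delta_i-\Delta_{i'}$ lies in $[\beta(a-n),\beta a]$. So the differentiation is at most $e^{\beta n}=K$.

Let all firms charge $\frac12$. Firm $i$ wins the tasks $(i,k)$ at effective price $1$ and earns $1$. A higher price earns nothing. Its gaps on the other tasks are $\beta s/L$ for $s=1,\dots,(n-1)L$. So the price $\frac12e^{-d}$ earns at most
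$$e^{-d}\Big(1+\frac1L\sum_{1\le s\le dL/\beta}e^{\beta s/L}\Big)\le e^{-d}\Big(1+\frac{e^d-1}{L(1-e^{-\beta/L})}\Big)\le1.\qquad∎$$

### Proof of Theorem 5

In an equilibrium for the true payoffs, $R_j(P_j)\ge\pi_j-2\varepsilon$ almost surely for every $j$. Let $i$ minimize $\pi_i$. If $\pi_i>2\varepsilon n/(n-C)$, the prices form a profitable $\lambda$-equilibrium with
$$\lambda=(1-2\varepsilon/\pi_i)^{-1}<n/C.$$
This contradicts Theorem 1 or Theorem 4. Hence $\pi_i\le2\varepsilon n/(n-C)$.

Fix $j\ne i$. Put $v=1/\Gamma$ under per-user revenue, and $v=\min_tV_{it}/V_{jt}$ under billed retries. In both cases, for all $p$ and $t$,
$$vp/V_{it}\le p/V_{jt},\qquad\rho_{it}(vp)\ge\rho_{jt}(p)/\Gamma.$$
The first inequality gives $\bar w_{it}(vp)\ge\Pr\{P_j\ge p\}\,w_{jt}(p)$. By (1),
$$\Gamma\pi_i\ge\Pr\{P_j\ge p\}\,R_j(p).$$
The prices with $R_j(p)\ge\pi_j-2\varepsilon$ have full probability. So they include prices for which $\Pr\{P_j\ge p\}$ is arbitrarily close to $1$. Therefore $\pi_j\le2\varepsilon+\Gamma\pi_i$, which proves the bound. ∎

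## B Extensions to per-token pricing and task-specific demand

**Per-token pricing.** The proofs of the upper bounds use only that the numbers $V_{it}$ are positive. They therefore hold with $1/V_{it}$ replaced by the expected number of tokens that model $i$ uses on an instance of task $t$. Any distribution of prompting rounds is allowed, provided this expectation is finite and does not depend on prices.

**Task-specific demand.** Under per-user revenue, no capacity bound holds for arbitrary task-specific demand. Fix $n$ and $\delta>0$, and take $L$ large. For $i,t\in\{1,\dots,n\}$, let
$$D_t(p)=L^{-t}\,\mathbf 1\{p\le L^{2t}\},\qquad V_{it}\propto L^{2i}\big(1+\delta\,\mathbf 1\{t=i\}\big).$$
Then $K=(1+\delta)^2$. At the prices $p_i=L^{2i}$, firm $i$ wins task $i$ and earns its monopoly revenue $L^i$. To win another task it must charge at most $p_i/(1+\delta)$. It then earns at most
$$\frac{\max\{L^i/(1+\delta),\ L^{i-1}\}}{1-1/L},$$
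which is below $L^i$ for large $L$. So these prices form a profitable equilibrium for any $n$, with $K$ arbitrarily close to $1$.
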